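# Conditional screening without homogeneous variance: how large must the strata be?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Conditional screening via partial sufficient dimension reduction has been justified when the predictors have the same covariance matrix at every level of the conditioning variable, or when every level is observed many times. We study the case where neither holds. There are $N$ independent strata of $T$ observations. Within a stratum the $p$ predictors are normal with covariance eigenvalues in $[1,\kappa]$, and the mean, covariance and link are otherwise arbitrary. At most $k$ predictors are active. The aim is to keep every predictor whose inverse regression signal is at least $\tau$, and no inactive one. Let $\kappa>1$ be fixed, $\tau$ a negative power of $k$, and $\log p$ at most polynomial in $k$. We prove that polynomially many strata suffice if and only if $T$ is at least of order $k$. For $\log k\ll T\ll k$, the least sufficient number of strata satisfies
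$$\log N\sim\frac{\log(1/\tau)\,\log(k/T)}{\log\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}},$$
and for fixed $T\ge8$ it is exponential in $k$. With a common covariance matrix, four observations in each of polynomially many strata suffice. The upper bounds allow arbitrary links. The lower bounds apply to all procedures, even in linear models.

**KEYWORDS** Conditional screening; trace pursuit; incidental parameters; minimax lower bound; sufficient dimension reduction

## 1. Introduction

Feature screening cuts a very large set of predictors down to a short list before a model is fitted. Fan and Lv (2008) introduced sure screening for linear models. Yu, Dong, and Zhu (2016) proposed trace pursuit, a model-free procedure built on sliced inverse regression (SIR) (Li 1991). Barut, Fan, and Verhasselt (2016) showed the benefit of conditioning on variables $\mathbf W$ that are known to matter. Huo, Wen, and Yu (2020) joined the last two ideas through partial sufficient dimension reduction (Chiaromonte, Cook, and Li 2002; Feng, Wen, Yu, and Zhu 2013).

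That approach divides the data into strata according to $\mathbf W$ and combines the inverse regressions from the strata. Two assumptions make it manageable. One is *homogeneous variance*: the predictors have the same covariance matrix in all strata. The other is that every stratum is large. Huo et al. (2020) use both, in their equation (6) and Condition 3.1(e), and their simulations suggest that the first can be dropped. Ni and Cook (2006) and Wen and Cook (2007) drop it for a fixed number of large strata. However, when $\mathbf W$ indexes clinics, families or firms, the strata are many, small and unlike one another. Each covariance matrix is then an incidental parameter (Neyman and Scott 1948).

Neighbouring fields divide in the same way. Multi-task methods that use few observations per task assume a common covariance matrix (Tripuraneni, Jin, and Jordan 2021). Methods that allow different designs impose restricted eigenvalue conditions, which force each task to have at least as many observations as active predictors (Lounici, Pontil, van de Geer, and Tsybakov 2011). Random coefficient panel methods have a similar requirement (Chamberlain 1992; Graham and Powell 2012). These results leave open whether many small heterogeneous strata can replace a few large ones.

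We answer this question for normal predictors with covariance eigenvalues in $[1,\kappa]$. Let $k$ bound the number of active predictors, and let the SIR signal level be $\tau=k^{-b}$ with $b>0$ fixed. Suppose that $\log p$ is at most polynomial in $k$, and put
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad m=\frac{\log(1/\tau)}{\log(1/\rho)}.\tag{1}$$
The least number $N^*$ of strata needed for selection behaves as follows.

| Covariance matrices | Stratum size | Number of strata |
|---|---|---|
| Common | $T\ge4$ | polynomial in $k$ |
| Varying | $T$ at least of order $k$ | polynomial in $k$ |
| Varying | $5m\le T=o(k)$ | $(k/T)^{(1+o(1))m}$, which is superpolynomial |
| Varying | fixed $T\ge8$ | $\exp\{\Theta(k)\}$ |

Thus strata of size $k/100$ are enough, although such a stratum is too small to fit its own regression even if the active set is known. Strata of size $o(k)$ are not enough for any procedure with a polynomial sample size, however close to one the fixed number $\kappa>1$ is.

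The closest work in technique is that of Kong and Valiant (2017, 2018). They estimated spectra and residual variances from a single sample smaller than the dimension, and gave lower bounds for the second problem. We borrow their idea of approximating an inverse covariance matrix by a polynomial whose terms have unbiased estimates. Our deletion step follows the oversized hard thresholding of Jain, Tewari, and Kar (2014). Our lower bounds use two priors with matching low-order behaviour, in the tradition of Lepski, Nemirovski, and Spokoiny (1999). For a single sample it is enough that the distance between the two mixtures stays below one. With many strata it must be superpolynomially or exponentially small, which calls for new constructions.

Section 2 sets out the model. Section 3 gives the procedure and its guarantees, and Section 4 the lower bounds. Section 5 concludes. All proofs are in the Appendix.

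## 2. Partial sufficient dimension reduction with many strata

Let $Y$ be the response and $\mathbf X\in\mathbb R^p$ the predictors. The levels of $\mathbf W$ are unordered labels. Each level has a parameter $\theta$, consisting of a mean $\mu$, a covariance matrix $\Sigma$ and a conditional law of $Y$ given $\mathbf X$. We observe $N$ strata whose parameters are drawn independently from an arbitrary unknown distribution. Given its parameter, a stratum consists of $T$ independent copies of $(\mathbf X,Y)$.

The active set $\mathcal A$ is the smallest nonrandom set such that
$$Y\perp\!\!\!\perp\mathbf X\mid(\mathbf X_{\mathcal A},\theta).$$

**Condition 2.1:** For known $\kappa>1$ and $k$ with $2\le k\le p$,

(a) $\mathbf X\mid\theta\sim N(\mu,\Sigma)$;

(b) the eigenvalues of $\Sigma$ lie in $[1,\kappa]$;

(c) $|\mathcal A|\le k$.

Parts (a) and (b) correspond to Condition 3.1(b,c) of Huo et al. (2020). The link may change arbitrarily from one stratum to another.

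Large strata cannot be manufactured by merging levels. For example, let $X=W+e_1$ and $Y=W+e_2$ with $W,e_1,e_2$ independent. Then $X$ and $Y$ are independent given $W$, but correlated within any cell on which $W$ varies. In particular, the discretisation identity (3) in Huo et al. (2020) needs further assumptions. Thams and Lundborg (2026) study such coarsening bias in general.

Fix a transformation $\psi(Y)$ with values in the unit ball of a Euclidean space of fixed dimension, such as a vector of slice indicators. Define
$$u=\operatorname{Cov}\{\mathbf X,\psi(Y)\mid\theta\},\qquad\beta=\Sigma^{-1}u,\qquad\tau_j=\mathrm E|\beta_j|^2,$$
where $\beta_j$ is the $j$th row of $\beta$ and $|\cdot|$ is the Euclidean or Frobenius norm. Given $\theta$, the residual of $\mathbf X$ on $\mathbf X_{\mathcal A}$ is independent of $(\mathbf X_{\mathcal A},Y)$. Hence $\beta_j=0$ for $j\notin\mathcal A$.

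Up to slice weights, the partial SIR trace of an index set $\mathcal F$ is
$$\operatorname{tr}(\mathbf M_{\mathcal F})=\mathrm E\operatorname{tr}(u_{\mathcal F}^\top\Sigma_{\mathcal F}^{-1}u_{\mathcal F}).$$
Deleting $j$ from the full set lowers this trace by an amount between $\tau_j$ and $\kappa\tau_j$. So $\tau_j$ is the signal that trace pursuit measures.

For $0<\tau\le1/2$, let $\mathcal A_\tau=\{j:\tau_j\ge\tau\}$. We seek $\widehat{\mathcal A}$ with
$$\mathcal A_\tau\subseteq\widehat{\mathcal A}\subseteq\mathcal A.\tag{2}$$
If every active predictor has signal at least $\tau$, this is exact recovery. Let $N^*$ be the least $N$ such that, for each $\psi$, some procedure achieves (2) with probability at least $3/4$ in every model satisfying Condition 2.1.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\kappa$ unless stated otherwise.

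## 3. Conditional screening through stepwise trace pursuit

Let $\beta(\mathcal F)$ equal $\Sigma_{\mathcal F}^{-1}u_{\mathcal F}$ on the rows in $\mathcal F$ and zero elsewhere. Let $g(\mathcal F)=u-\Sigma\beta(\mathcal F)$ be the residual covariance. Write $\|\cdot\|_2=(\mathrm E|\cdot|^2)^{1/2}$ for the root mean square over strata.

The procedure uses scores $B_j(\mathcal F)$ for $j\in\mathcal F$ and $G_j(\mathcal F)$ for $j\notin\mathcal F$. They estimate $\|\beta_j(\mathcal F)\|_2$ and $\|g_j(\mathcal F)\|_2$, respectively. Put
$$\eta=\frac{\sqrt\tau}{230\kappa^{3/2}},\qquad k_1=(1+\lceil256\kappa^3\rceil)k,\qquad R=\lceil16\kappa\log(1/\eta)\rceil.$$
Start with $\mathcal F=\varnothing$ and repeat two steps $R$ times.

1. Add the $k$ indices outside $\mathcal F$ with the largest $G_j(\mathcal F)$, or all of them if fewer remain.
2. If the enlarged set has more than $k_1$ elements, compute its scores and delete the $k$ indices with the smallest $B_j$.

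Return $\widehat{\mathcal A}=\{j\in\mathcal F:B_j(\mathcal F)\ge\sqrt\tau/2\}$.

**Proposition 3.1:** *Assume Condition 2.1. Suppose that, at every set $\mathcal F$ visited and for all $\mathcal J$ with $|\mathcal J|\le k$,*
$$\sum_{j\in\mathcal J\cap\mathcal F}\{B_j-\|\beta_j(\mathcal F)\|_2\}^2\le\eta^2,\qquad\sum_{j\in\mathcal J\setminus\mathcal F}\{G_j-\|g_j(\mathcal F)\|_2\}^2\le\eta^2.\tag{3}$$
*Then (2) holds.*

Under homogeneous variance, $\Sigma$ can be estimated by pooling, and small strata cause no difficulty.

**Proposition 3.2:** *Assume Condition 2.1, and suppose that $\Sigma$ is nonrandom and $T\ge4$. Then $Ck^4\tau^{-3}\log p$ strata suffice for (2) with probability at least $3/4$.*

Without homogeneity we avoid inverting any sample covariance matrix. Let $\ell$ be the least integer with $2\kappa\rho^\ell\le\eta/2$, so that $2\ell\le m+C$. Define the polynomial $q$ by letting $1-xq(x)$ be the Chebyshev polynomial of degree $\ell$ for $[1,\kappa]$, scaled to equal one at zero. Then
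$$|1-xq(x)|\le2\rho^\ell\quad\text{for }x\in[1,\kappa].\tag{4}$$
Replace $\beta(\mathcal F)$ by $\tilde\beta=q(\Sigma_{\mathcal F})u_{\mathcal F}$, padded with zeros, and $g(\mathcal F)$ by $\tilde g=u-\Sigma\tilde\beta$. Let $\Pi$ be the coordinate projection onto $\mathcal F$. The required rows of $\tilde\beta$ and $\tilde g$ are linear combinations of the rows of $(\Sigma\Pi)^ru$ for $0\le r\le\ell$.

Split each stratum into two halves. In each half, use two observations to form
$$\hat u=\tfrac12(\mathbf X_1-\mathbf X_2)\{\psi(Y_1)-\psi(Y_2)\}^\top.$$
Pair the other observations. Their differences, divided by $\sqrt2$, are independent $N(0,\Sigma)$ vectors. Divide these into $\ell$ groups of equal size $n_0$, as large as possible, with second moment matrices $S_1,\dots,S_\ell$. Define $\widehat P_0=I$ and
$$\widehat P_r=\frac{(\ell-r)!}{\ell!}\sum_{i_1,\dots,i_r\ \mathrm{distinct}}S_{i_1}\Pi\cdots S_{i_r}\Pi.$$
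Given $\theta$, $\widehat P_r\hat u$ is unbiased for $(\Sigma\Pi)^ru$. Each half therefore gives unbiased estimates of $\tilde\beta_j$ and $\tilde g_j$. The inner product of the estimates from the two halves is unbiased for $|\tilde\beta_j|^2$ or $|\tilde g_j|^2$.

To obtain a score, take the median of means of these inner products over a batch of strata, truncate it at zero, and take the square root. A fresh batch is used for each set visited.

**Theorem 3.1:** *Assume Condition 2.1, and let $0<\delta\le1/4$. If $T\ge4m+C$ and*
$$N\ge k^4\,(C+Ck/T)^{m+C}\log(p/\delta),$$
*then the procedure achieves (2) with probability at least $1-\delta$. It uses $O(NTp\,\tau^{-C})$ arithmetic operations.*

The required stratum size does not involve $p$. When $T$ is at least a fixed multiple of $k$, the bound is a polynomial in $k$ and $1/\tau$ times $\log(p/\delta)$. For smaller strata than the theorem permits, selection is still possible by exhaustive search.

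**Proposition 3.3:** *If $T\ge8$, then $N^*\le e^{Ck}\tau^{-C}\log p$.*

## 4. Lower bounds

The proofs in this section use only linear models with normal errors, known zero means and $\psi(y)=1\{y>0\}$. The first result shows that both the base $k/T$ and the exponent $m$ in Theorem 3.1 are correct.

**Theorem 4.1:** *For every $\varepsilon\in(0,1)$ there is $c=c(\kappa,\varepsilon)>0$ such that, if $\tau\le c$ and $T+m\le ck$, then*
$$N^*\ge c\min\left\{T^{-4}\Big(\frac{ck}{T+m}\Big)^{(1-\varepsilon)m},\ e^{ck}\right\}.$$

In the construction, the response is correlated with the first member of a hidden chain of directions in the predictor space. A candidate predictor is correlated with the last member of either the same chain or an independent copy. It is active only in the first case. The directions are redrawn in every stratum, from a law chosen to make the marginal likelihood a truncated Gaussian integral.

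The second result shows that the requirement on $T$ in Theorem 3.1 has the right order. Below that order, the cost becomes exponential.

**Theorem 4.2:** *There is $C=C(\kappa)$ such that, if $\tau\le C^{-T}$ and $k\ge C^T$, then $N^*\ge\exp(k/C^T)$.*

Here an interpolation identity trades a direct effect of the candidate for indirect effects, at the price of changing the multiplicities of some eigenvalues. Randomising these multiplicities hides the change up to an exponentially small error.

Neither bound depends on allowing weak active predictors or on forbidding false positives.

**Proposition 4.1:** *(a) If also $\tau\le c/k$, both lower bounds hold for exact recovery over the models with $\mathcal A_\tau=\mathcal A$.*

*(b) Let $p\ge k+4d$. Suppose that a procedure need only return at most $d$ predictors that include $\mathcal A_\tau$ with probability at least $3/4$. Both theorems hold for this screening problem, with $\tau$ replaced by $4d\tau$ in their hypotheses and in (1).*

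Combining the upper and lower bounds gives the main result.

**Corollary 4.1:** *Fix $\kappa>1$ and $b>0$. Let $k\to\infty$ with $\tau=k^{-b}$, $\log p\le k^{O(1)}$ and $T=T(k)$.*

*(a) $N^*$ is bounded by a power of $k$ for large $k$ if and only if $\liminf T/k>0$.*

*(b) If $5m\le T=o(k)$, then $\log N^*\sim m\log(k/T)$.*

*(c) If $8\le T=o(\log k)$, then $\log N^*=k^{1+o(1)}$. If $T\ge8$ is fixed, then $\log N^*$ is of exact order $k$.*

## 5. Conclusions

For normal predictors with bounded eigenvalues and polynomially small SIR signals, homogeneous variance can be dropped at polynomial cost exactly when the stratum size is at least proportional to the sparsity bound $k$. A second threshold lies at stratum size of order $\log(1/\tau)$. For fixed small $\tau$, the dependence of $N^*$ on $k$ is polynomial above this threshold and exponential below it.

We have not determined the constant in the second threshold or the best polynomial factor in Theorem 3.1. Proposition 4.1(b) says nothing about lists longer than order $1/\tau$. Our guarantees concern signals visible to SIR, and they do not exploit smoothness in a continuous $\mathbf W$.

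## References

Barut, E., Fan, J., and Verhasselt, A. (2016), 'Conditional Sure Independence Screening', *Journal of the American Statistical Association*, 111, 1266–1277.

Chamberlain, G. (1992), 'Efficiency Bounds for Semiparametric Regression', *Econometrica*, 60, 567–596.

Chiaromonte, F., Cook, R.D., and Li, B. (2002), 'Sufficient Dimension Reduction in Regressions with Categorical Predictors', *The Annals of Statistics*, 30, 475–497.

Fan, J., and Lv, J. (2008), 'Sure Independence Screening for Ultrahigh Dimensional Feature Space', *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

Feng, Z., Wen, X., Yu, Z., and Zhu, L.-X. (2013), 'On Partial Sufficient Dimension Reduction With Applications to Partially Linear Multi-Index Models', *Journal of the American Statistical Association*, 108, 237–246.

Graham, B.S., and Powell, J.L. (2012), 'Identification and Estimation of Average Partial Effects in "Irregular" Correlated Random Coefficient Panel Data Models', *Econometrica*, 80, 2105–2152.

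Huo, L., Wen, X.M., and Yu, Z. (2020), 'A Model-Free Conditional Screening Approach via Sufficient Dimension Reduction', *Journal of Nonparametric Statistics*, doi:10.1080/10485252.2020.1834554.

Jain, P., Tewari, A., and Kar, P. (2014), 'On Iterative Hard Thresholding Methods for High-Dimensional M-Estimation', *Advances in Neural Information Processing Systems*, 27.

Kong, W., and Valiant, G. (2017), 'Spectrum Estimation from Samples', *The Annals of Statistics*, 45, 2218–2247.

Kong, W., and Valiant, G. (2018), 'Estimating Learnability in the Sublinear Data Regime', *Advances in Neural Information Processing Systems*, 31.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), 'On Estimation of the $L_r$ Norm of a Regression Function', *Probability Theory and Related Fields*, 113, 221–253.

Li, K.C. (1991), 'Sliced Inverse Regression for Dimension Reduction', *Journal of the American Statistical Association*, 86, 316–327.

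Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A.B. (2011), 'Oracle Inequalities and Optimal Inference under Group Sparsity', *The Annals of Statistics*, 39, 2164–2204.

Lugosi, G., and Mendelson, S. (2019), 'Mean Estimation and Regression under Heavy-Tailed Distributions: A Survey', *Foundations of Computational Mathematics*, 19, 1145–1190.

Neyman, J., and Scott, E.L. (1948), 'Consistent Estimates Based on Partially Consistent Observations', *Econometrica*, 16, 1–32.

Ni, L., and Cook, R.D. (2006), 'Sufficient Dimension Reduction in Regressions across Heterogeneous Subpopulations', *Journal of the Royal Statistical Society, Series B*, 68, 89–107.

Thams, N., and Lundborg, A.R. (2026), 'Embedding-Bias in Conditional Independence Testing', arXiv:2610.11584.

Tripuraneni, N., Jin, C., and Jordan, M.I. (2021), 'Provable Meta-Learning of Linear Representations', *Proceedings of the 38th International Conference on Machine Learning*.

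Vershynin, R. (2012), 'Introduction to the Non-Asymptotic Analysis of Random Matrices', in *Compressed Sensing: Theory and Applications*, Cambridge University Press, pp. 210–268.

Wen, X., and Cook, R.D. (2007), 'Optimal Sufficient Dimension Reduction in Regressions with Categorical Predictors', *Journal of Statistical Planning and Inference*, 137, 1961–1978.

Yu, Z., Dong, Y., and Zhu, L.-X. (2016), 'Trace Pursuit: A General Framework for Model-Free Variable Selection', *Journal of the American Statistical Association*, 111, 813–821.

## Appendix

We write $\|\cdot\|$ for the operator norm. Notation introduced in a proof is local to it. Two standard facts are used.

**(F1)** From $n\ge C\log(1/\delta)$ independent copies of a variable with variance $\sigma^2$, the median of means estimates the mean within $C\sigma\{\log(1/\delta)/n\}^{1/2}$ with probability at least $1-\delta$ (Lugosi and Mendelson 2019, Theorem 2).

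**(F2)** For $a\ge b$, all singular values of an $a\times b$ standard normal matrix are within $\sqrt b+\sqrt{2t}$ of $\sqrt a$ with probability at least $1-2e^{-t}$ (Vershynin 2012, Corollary 5.35).

Since $|\psi|\le1$, every stratum satisfies $\operatorname{tr}(u_{\mathcal F}^\top\Sigma_{\mathcal F}^{-1}u_{\mathcal F})\le1$. Hence $|\beta(\mathcal F)|\le1$ and $|u|\le\sqrt\kappa$.

**Proof of Proposition 3.1:** Let $D(\mathcal F)=\|\Sigma^{1/2}\{\beta-\beta(\mathcal F)\}\|_2\le1$. In each stratum, $\beta(\mathcal F)$ minimises this distance among matrices supported on the rows in $\mathcal F$. Also $\|\beta-\beta(\mathcal F)\|_2\le D(\mathcal F)$.

Consider one round, and write $D=D(\mathcal F)$ and $g=g(\mathcal F)$. We have $g_{\mathcal F}=0$, and $\beta-\beta(\mathcal F)$ is supported on $\mathcal A\cup\mathcal F$. Therefore
$$D^2=\mathrm E\langle\beta-\beta(\mathcal F),g\rangle\le D\,\|g_{\mathcal A\setminus\mathcal F}\|_2.$$
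By (3), the added set $\mathcal J$ satisfies $\|g_{\mathcal J}\|_2\ge\|g_{\mathcal A\setminus\mathcal F}\|_2-2\eta\ge D-2\eta$. Let $\mathcal F'=\mathcal F\cup\mathcal J$ and $D'=D(\mathcal F')$. The trial value $\beta(\mathcal F)+g_{\mathcal J}/\kappa$ gives $D'^2\le D^2-\|g_{\mathcal J}\|_2^2/\kappa$. Treating $D\ge4\eta$ and $D<4\eta$ separately, we get
$$D'\le\{1-1/(8\kappa)\}D+4\eta.$$

If a deletion takes place, $\mathcal F'\setminus\mathcal A$ has at least $256\kappa^3k$ elements. The sum of $\|\beta_j(\mathcal F')\|_2^2$ over these elements is at most $D'^2$. By (3), the deleted rows therefore have total norm at most $D'/(16\kappa^{3/2})+2\eta$. Setting them to zero increases the distance by at most $\sqrt\kappa$ times this amount. So one round replaces $D$ by at most
$$\{1-1/(16\kappa)\}D+7\sqrt\kappa\,\eta.$$

After $R$ rounds, $D\le113\kappa^{3/2}\eta$. For $j\notin\mathcal F$ we have $\sqrt{\tau_j}\le D<\sqrt\tau$. For $j\in\mathcal F$ we have $|B_j-\sqrt{\tau_j}|\le\eta+D<\sqrt\tau/2$. This proves (2). ■

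To prove Proposition 3.2 and Theorem 3.1, we need two lemmas.

**Lemma A.1:** *Suppose that $\tilde\beta$ and $\tilde g$ are within $\eta/2$ of $\beta(\mathcal F)$ and $g(\mathcal F)$ on every set of at most $k$ rows. Suppose that each half of a stratum gives estimates of their rows that, given $\theta$, are unbiased with second moment at most $M\ge1$. Then $CM^2k^2\tau^{-3}\log(p/\delta)$ strata ensure (3) throughout the procedure with probability at least $1-\delta$.*

**Proof of Lemma A.1:** The halves are independent given $\theta$. Their inner product thus has mean $\|\tilde\beta_j\|_2^2$ or $\|\tilde g_j\|_2^2$, and variance at most $M^2$. At most $2R+1$ batches are needed, each independent of the set at which it is used.

By (F1), batches of size $CM^2k^2\eta^{-4}\log(pR/\delta)$ estimate all these means within $\eta^2/(4k)$ with probability at least $1-\delta$. The square roots are then accurate to $\eta/(2\sqrt k)$, and (3) follows from the triangle inequality. Finally, $R\log R\le C/\tau$. ■

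**Lemma A.2:** *Let $f=|\mathcal F|+1$, and let $v,w$ be unit vectors supported on $\mathcal F\cup\{j\}$. For $r\le\ell$,*
$$\mathrm E\{(v^\top\widehat P_rw)^2\mid\theta\}\le\Big\{C+\frac{C(f+\ell)}{\ell n_0}\Big\}^\ell.$$

**Proof of Lemma A.2:** Restrict all matrices to $\mathcal F\cup\{j\}$ and write $S_i=\Sigma+D_i$. Expanding the product gives $2^r$ terms. A term with no random factor is at most $\kappa^r$ in absolute value. A term with $d\ge1$ random factors is the average, over distinct $i_1,\dots,i_d$, of
$$h(i_1,\dots,i_d)=\operatorname{tr}(D_{i_1}L_1\cdots D_{i_d}L_d).$$
Here the $L_a$ are nonrandom, $L_d$ contains the factor $wv^\top$, and $\prod_a\|L_a\|\le\kappa^{r-d}$.

Two tuples are uncorrelated unless one is a permutation of the other. The second moment of the average is therefore
$$\frac{(\ell-d)!}{\ell!}\sum_{\pi}\mathrm E\,h(1,\dots,d)\,h(\pi_1,\dots,\pi_d).$$
Apply $\mathrm E(D_i)_{ab}(D_i)_{a'b'}=(\Sigma_{aa'}\Sigma_{bb'}+\Sigma_{ab'}\Sigma_{ba'})/n_0$. The resulting summands correspond to bijections from the $2d$ index positions of the second trace to those of the first that keep the two positions of each $D_i$ together.

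In each trace, the matrices $L_a$ define a perfect matching of the positions. Let $\mathfrak m$ be the matching of the first trace, and $\mathfrak m'$ the image of that of the second. The summand is $n_0^{-d}$ times a product of traces, one for each cycle of $\mathfrak m\cup\mathfrak m'$. Its absolute value is at most $n_0^{-d}\kappa^{2r}f^{\#\mathrm{cycles}}$.

The positions of a trace are joined in a single cycle, so a bijection is determined by $\mathfrak m'$ and the image of one position. Each $\mathfrak m'$ thus occurs at most $2d$ times. By Wick's formula for the $d$th moment of $\chi^2_f$,
$$\sum_{\mathfrak m'}f^{\#\mathrm{cycles}}=f(f+2)\cdots(f+2d-2),$$
where the sum is over all perfect matchings. Since $\ell!/(\ell-d)!\ge(\ell/e)^d$, the second moment is at most $2d\,\kappa^{2r}\{e(f+2d)/(\ell n_0)\}^d$. Minkowski's inequality over the $2^r$ terms finishes the proof. ■

**Proof of Proposition 3.2:** Use one difference from each of $Ck^2\eta^{-2}\log p$ separate strata to estimate $\Sigma$. By Bernstein's inequality, all entries of $\widehat\Sigma$ are accurate to $c\eta/k$ with probability at least $7/8$. Its principal submatrices of order at most $k_1+2k$ are then accurate to a small multiple of $\eta$ in operator norm.

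Take $\tilde\beta=\widehat\Sigma_{\mathcal F}^{-1}u_{\mathcal F}$ and $\tilde g=u-\widehat\Sigma\tilde\beta$, and estimate them by substituting $\hat u$ for $u$. Since $\mathrm E(|\hat u_{\mathcal F\cup\{j\}}|^2\mid\theta)\le Ck$, Lemma A.1 applies with $M=Ck$ and $\delta=1/8$. Proposition 3.1 gives the result. ■

**Proof of Theorem 3.1:** By (4), $|\tilde\beta-\beta(\mathcal F)|\le2\rho^\ell$ and $|\tilde g-g(\mathcal F)|\le2\kappa\rho^\ell\le\eta/2$. The roots of $1-xq(x)$ lie in $[1,\kappa]$, so the absolute coefficients of $q$ sum to at most $2^\ell$.

The hypothesis on $T$ gives $T\ge8\ell+8$, and hence $\ell n_0\ge cT$. Given $\theta$, the matrix $\hat u$ is independent of the $S_i$, and $\mathrm E(|\hat u_{\mathcal F\cup\{j\}}|^2\mid\theta)\le Ck$. By Lemma A.2, we may apply Lemma A.1 with
$$M=k(C+Ck/T)^\ell.$$
Since $2\ell\le m+C$ and $\tau^{-3}=\rho^{-3m}$, Proposition 3.1 gives the stated guarantee.

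For the running time, set $v_\varnothing=\hat u$ and $v_I=\sum_{i\in I}S_i\Pi v_{I\setminus\{i\}}$ for $I\subseteq\{1,\dots,\ell\}$. Then $\widehat P_r\hat u$ is a known multiple of $\sum_{|I|=r}v_I$. The recursion costs $O(2^\ell Tp)$ operations per stratum. ■

**Proof of Proposition 3.3:** Put $\gamma=\kappa^{-2k}\tau$. For $1\le f=|\mathcal F|\le2k$, define
$$Q(z)=(2\pi)^{-f/2}\int_{|\xi|\le L}\xi\xi^\top\cos(\xi^\top z)\,d\xi,\qquad z\in\mathbb R^f.$$
Then $\|Q(z)\|\le L^2e^{L^2/2}$. Let $z\sim N(0,\Sigma_{\mathcal F})$ and $\omega=\det(\Sigma_{\mathcal F})^{-1/2}\in[\kappa^{-k},1]$. Since $\Sigma_{\mathcal F}\succeq I$,
$$\|\mathrm E\{Q(z)\mid\theta\}-\omega\Sigma_{\mathcal F}^{-1}\|\le\mathrm E\big[\chi_f^2\,1\{\chi_f^2>L^2\}\big]\le8\cdot2^ke^{-L^2/8}.$$

Take $L^2=C\{k+\log(1/\tau)\}$. Four observations give $Q(z)\hat u_{\mathcal F}$, and eight give two conditionally independent copies. The inner product of their $j$th rows has variance at most $e^{Ck}\tau^{-C}$. Its mean is within $\gamma/8$ of
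$$t_j(\mathcal F)=\mathrm E\{\omega^2|\beta_j(\mathcal F)|^2\}.$$
By (F1) and a union bound, $e^{Ck}\tau^{-C}\log p$ strata give estimates $\hat t_j(\mathcal F)$ that are all accurate to $\gamma/4$, with probability at least $3/4$.

Accept a set $\mathcal F$ of size at most $k$ if $\hat t_j(\mathcal F\cup\mathcal F')<\gamma/2$ whenever $|\mathcal F'|\le k$ and $j\in\mathcal F'\setminus\mathcal F$. The set $\mathcal A$ is accepted, because $\beta(\mathcal A\cup\mathcal F')=\beta$. Taking $\mathcal F'=\mathcal A$ shows that every accepted set contains $\mathcal A_\tau$. The intersection of the accepted sets satisfies (2). ■

**Common setting for the lower bounds.** Put $\gamma=(\kappa-1)/(\kappa+1)=2\rho/(1+\rho^2)$. We use centred normal vectors $(x,y,z)$ whose covariance matrix is within $\gamma$ of the identity in operator norm. Here $y$ is the response, $x$ is a candidate predictor, and $z$ holds at most $k-1$ further predictors. Any remaining predictors are independent standard normal.

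Multiplying the predictors by $\{(\kappa+1)/2\}^{1/2}$ gives Condition 2.1. For $\psi(y)=1\{y>0\}$, each $\beta_j$ equals the linear regression coefficient of $y$ times a factor between $c$ and $C$.

A stratum is recorded as $(V,Z)$, where $V$ is the $T\times2$ matrix with rows $(x,y)$ and $Z$ has rows $z$. We construct mixture laws $P_0$ and $P_1$ of $(V,Z)$. The predictor $x$ is inactive under $P_0$ and has signal at least $\tau$ under $P_1$.

A successful procedure forces $\mathrm{TV}(P_0^N,P_1^N)\ge1/2$. Let $\mathfrak a=\int\sqrt{p_0p_1}$. The inequalities $\mathrm{TV}(P_0^N,P_1^N)\le N\,\mathrm{TV}(P_0,P_1)$ and $\mathrm{TV}(P_0^N,P_1^N)^2\le1-\mathfrak a^{2N}$ give
$$N^*\ge\frac1{2\,\mathrm{TV}(P_0,P_1)},\qquad N^*\ge\frac1{4(1-\mathfrak a^2)}.\tag{A1}$$

**Lemma A.3:** *For any event $\mathcal G$ and constant $t>0$,*
$$1-\mathfrak a^2\le P_0(\mathcal G^c)+P_1(\mathcal G^c)+\int_{\mathcal G}(\sqrt{p_0}-\sqrt{tp_1})^2.$$

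**Proof of Lemma A.3:** Let $f_i=\sqrt{p_i}\,1_{\mathcal G}$. Projecting $f_0$ onto $f_1$ in $L^2$ gives
$$\mathfrak a^2\ge\Big(\int f_0f_1\Big)^2\ge P_1(\mathcal G)\Big\{P_0(\mathcal G)-\int(f_0-\sqrt t f_1)^2\Big\}.$$
The claim follows. ■

**Proof of Theorem 4.1:** Constants may depend on $\kappa$ and $\varepsilon$. The hypothesis $T+m\le ck$ lets us take $k$ large.

*Step 1: two chains.* Fix $\rho_1<\rho$ with $\log(1/\rho)/\log(1/\rho_1)=1-\varepsilon/2$. Let $a=\rho_1/(1+\rho_1^2)$, so that $2a<\gamma$. For $\ell\ge2$, let $J$ be the $\ell\times\ell$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $a$. The recursion for tridiagonal determinants gives
$$\det J=\frac{1-\rho_1^{2\ell+2}}{(1-\rho_1^2)(1+\rho_1^2)^\ell},\qquad|(J^{-1})_{1\ell}|=\frac{a^{\ell-1}}{\det J}\ge c\rho_1^\ell.$$

Fix $0<e_0\le1/2$ with $2a+e_0<\gamma$. For $\sigma\in\{0,1,-1\}$, define the covariance matrix $\Omega_\sigma$ of $v=(x,y)$ and $h=(h',h'')\in\mathbb R^{2\ell}$ as follows:

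- $\operatorname{Var}(v)=I_2$, $\operatorname{Var}(h)=J\oplus J$ and $\operatorname{Cov}(y,h'_1)=e_0$;
- $\operatorname{Cov}(x,h''_\ell)=e_0$ if $\sigma=0$, and $\operatorname{Cov}(x,h'_\ell)=\sigma e_0$ if $\sigma=\pm1$;
- all other entries of $\Gamma_\sigma=\operatorname{Cov}(v,h)$ are zero.

Then $\|\Omega_\sigma-I\|\le2a+e_0$ and $\operatorname{Cov}(x,y\mid h)=-\sigma e_0^2(J^{-1})_{1\ell}$. Let $K_\sigma=\Omega_\sigma^{-1}$. The coefficient of $x$ in the regression of $y$ is $-(K_\sigma)_{xy}/(K_\sigma)_{yy}$. It vanishes for $\sigma=0$ and has absolute value at least $c\rho_1^\ell$ otherwise.

*Step 2: hiding the chains.* Let $r=k-1$. For an $r\times2\ell$ matrix $U$, put $\widetilde U=I_2\oplus U$ and give $(x,y,z)$ the precision matrix
$$\Lambda_\sigma(U)=I+\widetilde U(K_\sigma-I)\widetilde U^\top.$$
If $U$ has orthonormal columns, then $\|\Lambda_\sigma(U)^{-1}-I\|\le2a+e_0$. By polar decomposition, there is a constant $\delta\in(0,1/2)$ such that this norm is at most $\gamma$ on $\mathcal U=\{\|U^\top U-I\|\le\delta\}$.

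Let $\nu$ be the law of a matrix with independent $N(0,1/r)$ entries. In each stratum, draw $U$ from the law proportional to
$$1_{\mathcal U}(U)\,\det\{\Lambda_\sigma(U)\}^{-T/2}\,\nu(dU).$$
Let $f_\sigma$ be the resulting density of $(V,Z)$. Set $p_0=f_0$ and $p_1=(f_1+f_{-1})/2$.

The $(x,y)$ block of $\Lambda_\sigma(U)$ is that of $K_\sigma$. Hence $x$ is inactive under $P_0$ and has signal at least $c\rho_1^{2\ell}$ under $P_1$. Take $\ell=\lceil(1-\varepsilon)m/2\rceil$. For $\tau$ small enough, $2\le\ell\le m$ and the signal is at least $\tau$.

*Step 3: the marginal likelihood.* The determinant in the prior cancels the one in the likelihood. With $H=ZU$,
$$f_\sigma(V,Z)\propto e^{-(|V|^2+|Z|^2)/2}\int_{\mathcal U}\exp\big[-\tfrac12\operatorname{tr}\{(V,H)(K_\sigma-I)(V,H)^\top\}\big]\,\nu(dU).\tag{A2}$$
Let $G=ZZ^\top/r$ and $S=G^{-1}-I$. For a small constant $\delta_1$, define
$$\mathcal G_0=\{\|G-I\|\le1/5,\ |V|^2\le\delta_1r\}.$$
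On this event $\|S\|\le\frac54\|G-I\|\le1/4$.

First evaluate (A2) without the restriction to $\mathcal U$. Under $\nu$, the columns of $H$ are independent $N(0,G)$. The expression becomes a constant times
$$e^{-|Z|^2/2}(\det G)^{-\ell}\int\exp\big[-\tfrac12\operatorname{tr}\{(V,H)K_\sigma(V,H)^\top\}-\tfrac12\operatorname{tr}(H^\top SH)\big]\,dH.$$
Let $s_1,\dots,s_T$ be the eigenvalues of $S$, and let $v_i$ be the rows of $V$ in its eigenbasis. The integral factorises over rows. Writing $\phi_\Xi$ for the $N(0,\Xi)$ density, the Woodbury identity gives
$$c_\sigma\,e^{-|Z|^2/2}(\det G)^{-\ell}\prod_{i=1}^T\det(I+s_iJ)^{-1}\phi_{\Xi_\sigma(s_i)}(v_i),\tag{A3}$$
where
$$\Xi_\sigma(s)=I_2-s\,\Gamma_\sigma\{I+s(J\oplus J)\}^{-1}\Gamma_\sigma^\top.$$
The constant $c_\sigma$ includes the normalisation of (A2). The symmetry $x\mapsto-x$ gives $c_1=c_{-1}$.

The density $f_\sigma$ equals (A3) times the probability of $\mathcal U$ under $\nu$ tilted by the exponential in (A2). We show that this probability is at least $1-Ce^{-ck}$ on $\mathcal G_0$.

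Let $U_\perp$ be the component of $U$ orthogonal to the row space of $Z$. The tilt does not change its law, and
$$U^\top U=U_\perp^\top U_\perp+H^\top G^{-1}H/r.$$
By (F2), the first term is within $\delta/2$ of $I$, except with probability $Ce^{-ck}$.

Under the tilt, the rows of $H$ in the eigenbasis of $S$ are independent and normal. Their covariance matrices are $\{(K_\sigma)_{hh}+s_iI\}^{-1}\preceq4I$, and their means have norm at most $C|v_i|$. By Anderson's inequality and (F2),
$$\|H\|\le C\{|V|+(T+\ell+t)^{1/2}\}$$
except with probability $2e^{-t}$. Take $t=ck$, with $\delta_1$ and $c$ small. The second term then has norm at most $\delta/2$, as required.

*Step 4: comparing the densities.* For $|s|\le1/4$, the diagonal entries of $\Xi_\sigma(s)$ lie in $[3/4,5/4]$ and do not depend on $\sigma$. The off-diagonal entry is $-\sigma e_0^2s\{(I+sJ)^{-1}\}_{1\ell}$. We have $(J^n)_{1\ell}=0$ for $n<\ell-1$, and $\|J\|\le2$. The Neumann series therefore shows that the correlation in $\Xi_\sigma(s_i)$ is $\sigma r_i$, with
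$$|r_i|\le\zeta:=(2\|S\|)^\ell\le1/4.$$

Let $(\tilde x_i,\tilde y_i)$ be $v_i$ standardised by these diagonal entries. Then
$$\log\frac{\phi_{\Xi_{\pm1}(s_i)}(v_i)}{\phi_{\Xi_0(s_i)}(v_i)}=-\frac12\log(1-r_i^2)-\frac{r_i^2(\tilde x_i^2+\tilde y_i^2)}{2(1-r_i^2)}\pm\frac{r_i\tilde x_i\tilde y_i}{1-r_i^2}.$$
Put $D=T+|V|^2$. The product of the ratios, averaged over the two signs, is $e^{w_1}\cosh w_2$ with $|w_1|\le C\zeta^2D$ and $|w_2|\le C\zeta D$. On $\mathcal G=\mathcal G_0\cap\{\zeta D\le1\}$ we thus have
$$\Big|\frac{c_0p_1}{c_1p_0}-1\Big|\le C\zeta^2D^2+Ce^{-ck}.$$
Lemma A.3 and Markov's inequality yield
$$1-\mathfrak a^2\le C\max_{i=0,1}\big\{\mathrm E_{P_i}(\zeta^4D^4\,1_{\mathcal G_0})+P_i(\mathcal G_0^c)\big\}+Ce^{-ck}.$$

Given $U$ and $\sigma$, the covariance matrix of $z$ has norm at most two, and is the identity on a subspace of dimension $r-2\ell$. Apply (F2) on this subspace and on its complement. For $T+\ell+t\le r$, we obtain
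$$\Pr\big[\|G-I\|>C\{(T+\ell+t)/r\}^{1/2}\big]\le4e^{-t}.$$
With the chi-squared tail bound for $|V|^2$, this gives
$$P_i(\mathcal G_0^c)\le Ce^{-ck},\qquad\mathrm E(\zeta^81_{\mathcal G_0})\le\{C(T+\ell)/k\}^{4\ell},\qquad\mathrm ED^8\le CT^8.$$
By the Cauchy–Schwarz inequality,
$$1-\mathfrak a^2\le CT^4\{C(T+\ell)/k\}^{2\ell}+Ce^{-ck}.$$
The theorem follows from (A1). ■

**Proof of Theorem 4.2:** For a signed measure, $\|\cdot\|_1$ is its total variation norm. For a polynomial, it is the sum of the absolute coefficients.

*Step 1: the models.* Fix a small $a=a(\kappa)>0$, and put $\lambda_j=1+aj/T$ for $0\le j\le T$. For $\alpha\in[-1,1]^T$, choose $\xi_j,\xi_j'\in\mathbb R^2$ with
$$|\xi_j|^2=|\xi_j'|^2=a^2/T,\qquad\xi_j^\top\xi_j'=\alpha_ja^2/T\qquad(1\le j\le T).$$
For $|b|\le a$, the *core model* gives $(x,y,z_1,\dots,z_T)$, with $z_j\in\mathbb R^2$, the density proportional to
$$\exp\Big[-\frac{x^2+y^2}2-bxy-\sum_{j=1}^T\Big\{\frac{\lambda_j|z_j|^2}2+z_j^\top(x\xi_j+y\xi_j')\Big\}\Big].\tag{A4}$$
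We may append independent two-dimensional blocks $N(0,\lambda_j^{-1}I_2)$, with $0\le j\le T$. The vector $z$ consists of the $z_j$ and the appended blocks, multiplied by a uniformly random orthogonal matrix drawn once per stratum.

The precision matrix is within $3a$ of the identity, so these models are admissible for small $a$ whenever $z$ has at most $k-1$ coordinates. The coefficient of $x$ in the regression of $y$ is $-b$. Call a model *null* if $b=0$.

Because of the random rotation, the law of $Z$ given $(V,ZZ^\top)$ is the same for all models of a given dimension. It therefore suffices to compare laws of $(V,Q)$, where $Q=ZZ^\top$. These laws live on one space, whatever the dimension of $z$.

*Step 2: a transform and two identities.* Let $\mathsf M(\alpha,b)$ be the law of $(V,Q)$ in the core model, multiplied by $\{\det\operatorname{Var}(x,y)\}^{T/2}$. Its mass lies in $[C^{-T},C^T]$. The multiplier cancels the dependence of the normalising constant of (A4) on $(\alpha,b)$.

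For a finite signed measure with a density in $V$, define its transform at $(V,S)$, for $S\succeq0$, by integrating $e^{-\operatorname{tr}(SQ)/2}$ over $Q$. The transform determines the measure, by uniqueness of Laplace transforms.

Let $s_i$ be the eigenvalues of $S$, and $(x_i,y_i)$ the rows of $V$ in its eigenbasis. Integrating out the $z_j$ shows that $\mathsf M(\alpha,b)$ has transform
$$\Phi\exp\Big(-bq_0+\sum_{j=1}^T\alpha_jq_j\Big),\qquad q_0=\sum_ix_iy_i,\quad q_j=\frac{a^2}T\sum_i\frac{x_iy_i}{\lambda_j+s_i},\tag{A5}$$
where $\Phi$ does not depend on $(\alpha,b)$.

Appending a block of type $j$ multiplies the transform by
$$A_j=\prod_{i=1}^T(1+s_i/\lambda_j)^{-1}.$$
A polynomial $F$ in $A_0,\dots,A_T$ thus acts on measures, with operator norm at most $\|F\|_1$. If $F$ is homogeneous, all its terms append the same number of coordinates.

The function $t\mapsto\prod_i(1+s_it)$ is a polynomial of degree at most $T$ with value one at zero. Lagrange interpolation at the points $1/\lambda_j$ gives
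$$\sum_{j=0}^Tl_jA_j^{-1}=1,\qquad\sum_{j=0}^Tl_j=1,\qquad l_j=\prod_{j'\ne j}\frac{\lambda_j}{\lambda_j-\lambda_{j'}}.\tag{A6}$$
Next, $\lambda\mapsto\prod_{i'\ne i}(\lambda+s_{i'})$ is monic of degree $T-1$. Its divided difference at $\lambda_1,\dots,\lambda_T$ is therefore one. Multiplying by $x_iy_i$ and summing over $i$ gives
$$q_0=\sum_{j=1}^Tr_jA_j^{-1}q_j,\qquad r_j=\frac{T\lambda_j^T}{a^2}\prod_{j'\ge1,\ j'\ne j}(\lambda_j-\lambda_{j'})^{-1}.\tag{A7}$$
The nodes are equally spaced, and $j!(T-j)!\ge(T/2e)^T$. Hence $\sum_j|l_j|+\sum_j|r_j|\le C^T$.

*Step 3: absorbing the factors $A_j^{-1}$.* Let $L=\lceil8\sum_j|l_j|\rceil$. Define
$$B=\prod_{j=1}^T\Big(\frac1L\sum_{i=1}^LA_j^{i+1}A_0^{L-i}\Big),\qquad D=\sum_{j=0}^Tl_j\,(B-A_0B/A_j).$$
Both are homogeneous polynomials of degree $d=T(L+1)\le C^T$, and both are divisible by $A_1\cdots A_T$. The coefficients of $B$ are nonnegative and sum to one. By telescoping, $\|B-A_0B/A_j\|_1\le2/L$, so $\|D\|_1\le1/4$. By (A6),
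$$B=A_0B+D\quad\text{as functions of }s_1,\dots,s_T.$$

Let $J=\lfloor(k-1-2T)/(2d)\rfloor$. For $1\le n<J$, expand the factors of $B^J$ one at a time, stopping when $A_0B$ has been chosen $n$ times:
$$B^J=(A_0B)^n\sum_{i=0}^{J-n}\binom{n+i-1}{i}D^iB^{J-n-i}+\sum_{i<n}\binom Ji(A_0B)^iD^{J-i}.$$
Let $\nu=(\nu_1,\dots,\nu_T)$ be a multi-index of total degree $|\nu|=n$, and put $A^{-\nu}=\prod_jA_j^{-\nu_j}$. Multiplying the last identity by $A^{-\nu}$ gives
$$A^{-\nu}B^J=F_\nu+F_\nu',\qquad\|F_\nu\|_1\le(4/3)^n,\qquad\|F_\nu'\|_1\le4^n2^{-J}.\tag{A8}$$
Both $F_\nu$ and $F_\nu'$ are polynomials, by the divisibility noted above. Moreover, $F_\nu$ is homogeneous of degree $dJ$. For $n=0$, take $F_0=B^J$ and $F_0'=0$.

*Step 4: expanding an alternative in null models.* Let $\chi(\alpha)=\prod_j(1-\alpha_j^2)$, and let $d\alpha$ be the uniform probability measure on the cube. For $0<b_0\le a/2$, put
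$$\mathsf M_1=\int\mathsf M\{\alpha,b_0\chi(\alpha)\}\,d\alpha.$$
The quantity $q_0$ depends on $V$ alone, and $\mathsf M(\alpha,b)=e^{-bq_0}\mathsf M(\alpha,0)$.

Expand $e^{-b_0\chi q_0}$ through degree $J-1$. The remainder is at most $2^{-J}e^{a|q_0|}$ in absolute value. Its contribution to $\mathsf M_1$ has norm at most $C^T2^{-J}$, by the bound on the masses of $\mathsf M(\alpha,\pm a)$.

By (A5) and (A7), the term of degree $n$ has transform
$$\Phi\sum_{|\nu|=n}\frac{(-b_0)^nr^\nu A^{-\nu}}{\nu!}\int\chi^n\,\partial_\alpha^\nu e^{\sum_j\alpha_jq_j}\,d\alpha.$$
Integrate by parts. There are no boundary terms, because $\chi^n$ vanishes to order $n$ on every face of the cube. The transform becomes $\sum_{|\nu|=n}A^{-\nu}\widehat{\mathsf N}_\nu$, where $\widehat{\mathsf N}_\nu$ is the transform of
$$\mathsf N_\nu=b_0^nr^\nu\int\frac{\partial^\nu(\chi^n)}{\nu!}\,\mathsf M(\alpha,0)\,d\alpha.$$
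This is a signed mixture of null laws.

Cauchy's estimate on polydiscs of radius one gives $|\partial^\nu(\chi^n)|/\nu!\le5^{Tn}$. There are at most $T^n$ multi-indices of degree $n$. Choose $b_0=C_1^{-T}$ with $C_1$ large. The absolute mixing weights of the $\mathsf N_\nu$ with $|\nu|=n$ then total at most $C^T8^{-n}$.

Apply $B^J$ and use (A8). By uniqueness of the transform,
$$\|B^J\mathsf M_1-\mathsf N\|_1\le C^T2^{-J},\qquad\mathsf N=\sum_{|\nu|<J}F_\nu\mathsf N_\nu.\tag{A9}$$
Here $\mathsf N$ is a signed mixture of null laws with absolute weights totalling at most $C^T$. In every component of $\mathsf N$ and of $B^J\mathsf M_1$, the vector $z$ has the same dimension, $2T+2dJ\le k-1$.

*Step 5: conclusion.* Write $\mathsf N=\mathsf N_+-\mathsf N_-$ according to the signs of the mixing weights. Let $P_1$ and $P_0$ be the normalisations of $B^J\mathsf M_1+\mathsf N_-$ and $\mathsf N_+$, respectively. The first of these measures has mass in $[C^{-T},C^T]$. If the constant in the theorem is large enough, (A9) shows that the second is nonzero, and that
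$$\mathrm{TV}(P_0,P_1)\le C^T2^{-J}.$$

The predictor $x$ is inactive under $P_0$. Under $P_1$ its signal is at least
$$C^{-T}b_0^2\int\chi^2\,d\alpha=C^{-T}b_0^2(8/15)^T\ge C_2^{-T}.$$
For $\tau\le C_2^{-T}$, (A1) gives $\log N^*\ge J\log2-CT$. Since $d\le C^T$, enlarging the constant yields the theorem. ■

**Proof of Proposition 4.1:** (a) In both constructions, the coefficient vector of $z$ in the regression of $y$ has a rotation invariant law. In Theorem 4.2 its norm is $a$. In Theorem 4.1 it equals $-UK_{hy}/K_{yy}$, omitting the subscript $\sigma$. The rows of $\Gamma$ are orthogonal, and $K_{yv}\Gamma+K_{yh}(J\oplus J)=0$, so its norm is at least $(1-\delta)^{1/2}e_0/2$. Every coordinate of $z$ therefore has signal at least $c/k$. Thus $\mathcal A_\tau=\mathcal A$ under both laws.

(b) Construct $P_0$ and $P_1$ at signal level $4d\tau$, and reserve $4d$ predictors as candidates. In each stratum, choose one candidate uniformly to play the role of $x$, and let the others be independent noise.

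Under model $j$, use $P_1$ if candidate $j$ is chosen and $P_0$ otherwise. Under model $0$, always use $P_0$. Each model has at most $k$ active predictors, and candidate $j$ has signal at least $\tau$ in model $j$.

Under model $0$, some candidate $j$ is retained with probability at most $1/4$. Under model $j$, it must be retained with probability at least $3/4$. By convexity, these two models are no further apart than $P_0$ and $P_1$, in either total variation or Hellinger distance. The bounds in (A1) therefore apply. ■

**Proof of Corollary 4.1:** Here $m$ is of order $\log k$. If $\liminf T/k>0$, Theorem 3.1 gives a polynomial bound. If $T/k\to0$ along a subsequence, Theorem 4.1 gives $\log N^*/\log k\to\infty$ along it. This proves (a).

In (b), $\log(k/T)\to\infty$ and $m\log(k/T)=o(k)$. Theorems 3.1 and 4.1 give
$$\{1-\varepsilon-o(1)\}\,m\log(k/T)\le\log N^*\le\{1+o(1)\}\,m\log(k/T)$$
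for every $\varepsilon\in(0,1)$. Part (c) follows from Proposition 3.3 and Theorem 4.2. ■
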